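# The Exchange Rate Between Bandwidth and Latency in Distributed Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data sit on different continents, bandwidth can be bought but latency cannot. We ask how much waiting a larger bandwidth removes if the workers may compute and send anything they like. We answer this for worst-case ridge regression in dimension $d$, solved to within a factor of two. Let $\tau$ be the latency and $B$ the bandwidth. Let $\kappa$ bound the condition number, and let $S$ bound the squared Frobenius norm of the data relative to the regularizer. If there are at least $200\log_2^2 d$ workers and $B\tau\ge d$, the optimal communication time is

$$\tau+\min\Big\{\tau\sqrt\kappa,\ \big(\tau^4S^2/B\big)^{1/5},\ d^2/B\Big\},$$

up to factors polynomial in the number of workers and in $\log(d\kappa)$. The main step is a lower bound for arbitrary protocols whose bit budget does not shrink as $\kappa$ grows. With the same number of workers, large $d$ and $\kappa\ge\log_2^5d$, every protocol that sends at most $d^2/\log_2^6 d$ bits needs $\Omega(\sqrt\kappa/\log^2 d)$ rounds.

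## 1. Introduction

Privacy rules often keep data in the region where they were collected. A model trained on such data must be assembled over long links, where each exchange takes a noticeable fraction of a second. *Distributed Training Across the World* (Anonymous) points out that the two costs of these links differ in kind. Bandwidth is an engineering limit, while latency is set by distance. That paper takes bandwidth to be plentiful and hides latency behind local computation.

This leaves open what plentiful bandwidth could achieve. Gradient methods send one vector per round, and need about $\sqrt\kappa$ rounds on a quadratic of condition number $\kappa$. Sending all $d^2$ entries of the local Hessians takes one round. Between these extremes lie sketches, coarse copies of the data, hashes and speculative gradients. The standard lower bounds exclude such messages by assumption.

We determine **how much latency extra bandwidth can remove in ridge regression**, with no restriction on the content of messages. Our contributions are:

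- **A lower bound that is uniform in $\kappa$.** With $\Theta(\log^2d)$ workers and $\kappa$ at least polylogarithmic in $d$, a protocol needs $\tilde\Omega(\sqrt\kappa)$ rounds or $\tilde\Omega(d^2)$ bits. It also needs $\tilde\Omega(d\min\{\sqrt\kappa,d\})$ bits however many rounds it uses. For budgets of order $d^{2-\eta}$ bits, the round bound holds with a number of workers that depends only on $\eta$.
- **The optimal time.** For the same $\Theta(\log^2 d)$ workers and $B\tau\ge d$, the best of three simple strategies is optimal up to logarithms. In the middle regime, time scales as $B^{-1/5}$, so halving it takes roughly 32 times the bandwidth.
- **A way to analyze arbitrary messages as matrix–vector queries.** We spread a random unitary matrix over several workers as a product. Precise knowledge of a factor is charged as a query, and vague knowledge decays along the product.

The results concern worst-case data and communication time only. We report no experiments.

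## 2. Background and Related Work

We use the cost model of (Anonymous): a transmission costs the latency plus its size divided by the bandwidth. A run with $r$ rounds and $C$ bits in total therefore takes time

$$T=r\tau+C/B .$$

A tight bound on $T$ has to constrain $r$ and $C$ together. We review what earlier approaches provide.

**Span lower bounds** give $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds when iterates are built from gradients and related local operations (Arjevani & Shamir, 2015; Scaman et al., 2017). Arjevani and Shamir also prove, without this assumption, that a single round needs $\Omega(d^2)$ bits. They ask for assumption-free bounds for multiple rounds.

**Bit lower bounds** apply to arbitrary protocols. Those of Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) are nearly linear in $d$ and do not grow polynomially with $\kappa$. Vempala et al. (2020) obtain quadratic bounds for exact linear systems with unrestricted conditioning.

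**Memory lower bounds** reach the $d^2$ scale for linear problems (Dagan et al., 2019; OpenAI, 2026). They concern a learner that reads a stream once. Our workers may revisit their data in every round.

**Query lower bounds** allow arbitrary processing of matrix–vector products (Braverman et al., 2020; Chewi et al., 2023). A worker, however, sees its whole matrix and can send any function of it.

**Time complexity under bandwidth limits** is studied for stochastic optimization by Tyurin (2026), who lists tight lower bounds with large latency as a direction for future work.

The question that remains is whether some use of bandwidth well below $d^2$ bits removes a polynomial fraction of the $\sqrt\kappa$ rounds. With enough workers, we show that it cannot in general. We also find how much it can remove when the data have bounded Frobenius norm.

## 3. Methodology

There are $J$ workers. Worker $j$ holds a real matrix $A_j$ with $d$ columns and a vector $y_j$. Write $A$ and $y$ for the stacked data. The objective is

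$$F(x)=\sum_{j=1}^J\|A_jx-y_j\|^2+\|x\|^2 . \tag{1}$$

Rescaling $x$ brings any ridge problem to this form. For example, a mean squared loss with unit-norm features and regularizer $\lambda\|x\|^2$ gives $\|A\|_F^2=1/\lambda$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Extra bandwidth can be spent on a preconditioner. The minimizer of (1) is $A^\top\alpha_\star$, where $(I+AA^\top)\alpha_\star=y$. Let $\Omega$ be a shared $d\times s$ matrix with independent $N(0,1/s)$ entries, and set

$$M=\nu I+A\Omega\Omega^\top A^\top .$$

The Woodbury identity lets the workers apply $M^{-1}$ after exchanging one $s\times s$ matrix. Algorithm 1 combines this with the heavy-ball method (Polyak, 1964). Preconditioners of this kind are known (Avron et al., 2017). The new content is that no protocol does substantially better.

---

**Algorithm 1** Sketch once, then iterate

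**Input:** sketch size $s$, shift $\nu$, iteration count $k$.

1. Set $q=(\sqrt{3\nu}-1)/(\sqrt{3\nu}+1)$ and $\alpha^{-1}=\alpha^0=0$.
2. Sum $G=\sum_j\Omega^\top A_j^\top A_j\Omega$ over the workers.
3. **For** $i=0,\dots,k-1$:
   - Sum $x=\sum_jA_j^\top\alpha_j^i$. Worker $j$ sets $g_j=\alpha_j^i+A_jx-y_j$.
   - Sum $w=\sum_j\Omega^\top A_j^\top g_j$.
   - Worker $j$ sets
   $$\alpha_j^{i+1}=\alpha_j^i+q^2(\alpha_j^i-\alpha_j^{i-1})-\frac{(1+q)^2}{2\nu}\Big(g_j-A_j\Omega(\nu I+G)^{-1}w\Big).$$
4. **Return** $\hat x=\sum_jA_j^\top\alpha_j^k$.

---

*Table 1. Three strategies, with factors of $J$ and logarithms omitted. The last column assumes $B\tau\ge d$ and omits an additive $\tau$.*

| Strategy | Rounds | Bits | Time |
|---|---|---|---|
| Iterate ($s=0$) | $\sqrt\kappa$ | $d\sqrt\kappa$ | $\tau\sqrt\kappa$ |
| Sketch, then iterate | $1+\sqrt{S/s}$ | $s^2+d(1+\sqrt{S/s})$ | $(\tau^4S^2/B)^{1/5}$ |
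| Send the normal equations | $1$ | $d^2$ | $d^2/B$ |

### 3.1. Theoretical Analysis

**Assumption 1 (Data).** *The data satisfy $\|y\|=1$, $1+\|A\|^2\le\kappa$ and $\|A\|_F^2\le S$, where $\kappa\ge3$ and $2\le S\le\infty$ are known.*

**Assumption 2 (Protocols).** *In each round, every worker broadcasts a self-delimiting binary string. It may be any measurable function of the worker's data, the earlier rounds and a shared random seed. Local computation is free. At the end, worker 1 outputs $\hat x$ from its data, the transcript and the seed.*

A protocol *solves* the problem if $F(\hat x)\le2\min F$ with probability at least $2/3$ on every input. We write $r$ and $C$ for its worst-case numbers of rounds and bits. Let $T_{\rm opt}$ be the infimum of the worst-case time of such protocols.

**Theorem 3.1.** *Under Assumptions 1 and 2, let $d\ge2$, $J\ge200\log_2^2d$ and $B\tau\ge d$. Put*

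$$T_0=\tau+\min\Big\{\tau\sqrt\kappa,\ \big(\tau^4S^2/B\big)^{1/5},\ d^2/B\Big\}.$$

*Then, with absolute implied constants,*

$$\Omega\big(T_0/\log^7d\big)\ \le\ T_{\rm opt}\ \le\ O\big(T_0\,J\log^2(Jd\kappa)\big).$$

The lower bound comes from one random family. Fix $n$, $\rho\in[n^{-1/4},1/2]$ and $K\in[2,n]$, and set

$$m=\Big\lceil\frac{10\ln n}{\ln(1/\rho)}\Big\rceil,\qquad J=2m^2,\qquad \lambda=(JK)^{-2}.$$

Worker $j$ holds an independent Haar unitary matrix $U_j$ of size $n$. A unit vector $b\in\mathbb C^n$ is public. The variables are $x_0,\dots,x_{J-1}\in\mathbb C^n$, with $x_J:=x_0$, and

$$F(x)=\sum_{j=1}^{J}\big\|x_j-U_jx_{j-1}-\mathbf 1_{\{j=J\}}b\big\|^2+\lambda\|x\|^2 . \tag{2}$$

After rescaling $x$ and passing to real coordinates, this has the form (1) with

$$d=2nJ,\qquad \kappa=1+4J^2K^2,\qquad S=4nJ^3K^2 . \tag{3}$$

**Theorem 3.2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Consider a protocol for (2) with $r$ rounds and $C\le c\rho^4n^2/m$ bits. Put $\ell=1+\min\{r,\ C/(\rho^2n)\}$. If $\ell\le cK$, then with probability at least $3/4$,*

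$$F(\hat x)\ \ge\ c\,\frac K\ell\,\min F .$$

**Corollary 3.2.1.** *Let $d$ be sufficiently large, $J\ge200\log_2^2d$, $\kappa\ge\log_2^5d$ and $S=\infty$. Every protocol that solves the problem satisfies both of the following.*

1. *If $C\le d^2/\log_2^6d$, then $r=\Omega(\sqrt\kappa/\log^2d)$.*
2. *Whatever $r$ is, $C=\Omega(d\min\{\sqrt\kappa,d\}/\log^5d)$.*

The proofs are in Appendix A. The idea is as follows. Solving (2) amounts to following $b$ through about $K$ applications of $W=U_J\cdots U_1$. Split the workers into two regions, West and East. Whenever the transcript makes some vector $U_jw$ noticeably predictable, the analysis reveals that vector exactly. Each such event accounts for order $\rho^2n$ transmitted bits, so there are few of them.

What remains known about each factor is weak, and it contracts by a factor $\rho$ at every worker. The unrevealed part of a region's product therefore has almost the same low-degree moments as a Haar matrix. The regions then take turns querying each other, and a resolvent calculation bounds the progress of each turn.

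**Comparison with span lower bounds.** Corollary 3.2.1 recovers the $\sqrt\kappa$ dependence, up to logarithms, for arbitrary messages. This answers the multi-round question of Arjevani & Shamir (2015) for quadratics with the stated number of workers. The budget is optimal up to logarithms when $\kappa$ is polynomial in $d$ and $J$ is polylogarithmic. Any polynomial loss in $\kappa$ in this budget would give the wrong exponent in Theorem 3.1.

**Comparison with pointer chasing and lifting.** Instance (2) is a linear form of pointer chasing (Nisan & Wigderson, 1993). Revealing predictable coordinates and charging them to an entropy deficit is the density-restoring method of Göös et al. (2017), which Mao et al. (2025) applied to pointer chasing. Here the pointers form a continuum, and partial knowledge of a matrix helps with all of them at once. The product over a region removes that help.

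**Comparison with mixing on groups.** Group products were used to hide information from protocols by Gowers & Viola (2015). Mixing by contraction of Lipschitz constants is a standard idea (Ollivier, 2009), as is measuring closeness to Haar measure by moments (Brandão et al., 2016). We apply these ideas to the conditional laws that a protocol creates.

### 3.2. A constant number of workers

Taking $\rho$ to be a small negative power of $n$ makes $m$ a constant.

**Corollary 3.2.2.** *For every $\eta\in(0,1]$ there is $c_\eta>0$ with the following property. Let $J\ge2\lceil40/\eta\rceil^2$, $\kappa\ge3$, $S=\infty$, and let $d$ be sufficiently large in terms of $\eta$. Every protocol that solves the problem with at most $c_\eta d^{2-\eta}$ bits uses at least $c_\eta\sqrt\kappa$ rounds.*

### 3.3. Delayed and hierarchical synchronization

The lower bounds also cover methods that keep many messages in flight, such as the delayed synchronization of (Anonymous). Suppose bits are sent in slots fixed in advance, at total rate at most $B$, and take time at least $\tau$ to arrive. Bits sent during $[i\tau,(i+1)\tau)$ cannot depend on other workers' bits from the same interval. A run of length $T$ is therefore a protocol with at most $\lceil T/\tau\rceil$ rounds and $BT$ bits.

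Theorem 3.2 also allows zero latency inside each region. In each round, workers $1,\dots,J/2$ may first exchange any number of messages, and the other workers may then do the same. All of these bits count toward $C$.

## 4. Conclusion

For ridge regression with $\Theta(\log^2d)$ workers and $B\tau\ge d$, the best of iterating, sketching once and sending the normal equations is optimal up to logarithms. Without a bound on the Frobenius norm, extra bandwidth removes at most a polylogarithmic factor of the rounds until the budget nearly suffices to send the Hessians. With such a bound, there is an intermediate regime in which time falls as the fifth root of the bandwidth.

Our argument does not cover two workers or identically distributed data. It also leaves open the optimal time for finite $S$ when $B\tau<d$.

## References

Anonymous. Distributed training across the world. Manuscript submitted to ICML.

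Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

Avron, H., Clarkson, K. L., and Woodruff, D. P. Faster kernel ridge regression using sketching and preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 2017.

Brandão, F. G. S. L., Harrow, A. W., and Horodecki, M. Local random quantum circuits are approximate polynomial-designs. *Communications in Mathematical Physics*, 2016.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. In *COLT*, 2020.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. In *FOCS*, 2023.

Dagan, Y., Kur, G., and Shamir, O. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

Göös, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. In *FOCS*, 2017.

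Gowers, W. T. and Viola, E. The communication complexity of interleaved group products. In *STOC*, 2015.

Koltchinskii, V. and Lounici, K. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

Korhonen, J. H. and Alistarh, D. Towards tight communication lower bounds for distributed optimisation. In *NeurIPS*, 2021.

Mao, X., Yang, G., and Zhang, J. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. In *ITCS*, 2025.

Meckes, E. S. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

Ollivier, Y. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, 2009.

OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

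Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *ICML*, 2017.

Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

Tyurin, A. Optimality in decentralized optimization under bandwidth constraints. *arXiv:2603.20735*, 2026.

Vempala, S. S., Wang, R., and Woodruff, D. P. The communication complexity of optimization. In *SODA*, 2020.

## A. Supplementary material

### A.1. Proof of Theorem 3.2

Fix the random seed, so that the protocol is deterministic. We take $n$ large. All implied constants are absolute and independent of $c$. Put

$$t=2m,\qquad k_0=\rho^2n/1000,\qquad \zeta=1-\sqrt\lambda,\qquad z=\zeta^J .$$

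Then $40\le m=O(\log n)$, $\rho^m\le n^{-10}$ and

$$\tfrac12\le1-\tfrac1K\le z\le1-\tfrac1{2K}.$$

*West* consists of workers $1,\dots,m^2$, and *East* of the others.

**The augmented transcript.** We build a public history $\mathcal F$ that contains the transcript and some exact values of the matrices. The protocol itself is unchanged. The history specifies subspaces $D_j\subseteq\mathbb C^n$, initially zero, and the restriction of $U_j$ to $D_j$. It grows by three operations:

- append the next bit of the protocol;
- *expose forward*: append $U_j$ on a public subspace orthogonal to $D_j$;
- *expose backward*: append $U_j^{-1}$ on a public subspace orthogonal to $U_jD_j$.

An exposure enlarges $D_j$ accordingly. Each operation appends a function of a single matrix, and the history determines which function. The matrices therefore remain independent given $\mathcal F$. Let $\mu_j$ be the conditional law of $U_j$. Consecutive workers $j$ and $j+1\le J$ are *aligned* if $D_{j+1}=U_jD_j$.

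A *frame* is a tuple of $t$ orthonormal vectors. Worker $j$ is *regular* if

$$\mathbb E_{\mu_j}\big\|\mathbb E_{\mu_j}[U_jw\mid U_jX]\big\|^2\le\rho^2 \tag{4}$$

for every frame $X$ in $D_j^\perp$ and every unit vector $w\in D_j^\perp$ orthogonal to $X$.

The left side of (4) is the supremum of $2\operatorname{Re}\mathbb E\langle U_jw,g(U_jX)\rangle-\mathbb E\|g(U_jX)\|^2$ over continuous $g$. It is thus lower semicontinuous in $(X,w)$. A violating pair, if one exists, can be selected measurably from a countable dense list.

---

**Algorithm 2** Construction of the history (used only in the analysis)

For each round, run the following *phase* first for West and then for East.

1. Append the bits that the region sends in this round.
2. **While** some worker $j$ of the region violates (4) at a pair $(X,w)$:
   - If $\dim D_j+t+1>k_0$, **abort**.
   - Otherwise *repair*. Expose $U_j$ forward on $\operatorname{span}(X,w)$. Realign the region by forward exposures at its later workers and backward exposures at its earlier workers.
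3. The other region *answers*. Realign all $J$ workers by exposing that region, forward if it is East and backward if it is West.

---

All workers are regular at the start. Step 2 makes the speaking region regular. Its conditional laws and subspaces then stay unchanged until it answers in the next phase. Hence:

> Just before each answer, the answering region is aligned and regular. If there is no abort, East is also aligned and regular at the end.

**Lemma A.1 (Repairs are paid for by bits).** *The number $N_{\rm rep}$ of repairs satisfies $\mathbb EN_{\rm rep}\le2C/(\rho^2n)$.*

*Proof.* Let $\sigma_j$ be Haar measure conditioned on the known restriction to $D_j$. The quantity

$$\mathcal D=\sum_j\mathrm{KL}(\mu_j\|\sigma_j)$$

is nonnegative and starts at zero. A bit raises its conditional expectation by the conditional entropy of that bit, which is at most $\ln2$.

By the chain rule, an exposure lowers its conditional expectation by the divergence between the laws of the exposed value under $\mu_j$ and $\sigma_j$. This amount is nonnegative.

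Consider the first exposure of a repair. Under $\sigma_j$ and given $U_jX$, the vector $U_jw$ is uniform on the unit sphere of a complex subspace of dimension $n''\ge n/2$. A uniform point $\xi$ of this sphere satisfies $\mathbb Ee^{\operatorname{Re}\langle a,\xi\rangle}\le e^{\|a\|^2/(4n'')}$. By the variational formula for relative entropy, a law on the sphere with mean $v$ has divergence at least $n''\|v\|^2$ from uniform. Since (4) fails, this exposure lowers the conditional expectation of $\mathcal D$ by at least $\rho^2n/2$.

The number of operations is bounded. Summing over them gives $0\le C\ln2-(\rho^2n/2)\,\mathbb EN_{\rm rep}$. ∎

Take the product of the matrices in an aligned region, and restrict it to the orthogonal complement of its exposed subspace. Call this the *hidden block* $V$ of the region. In public orthonormal bases it is a unitary matrix of size $n'\ge n-k_0$. We extend it by zero to $\mathbb C^n$.

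**Lemma A.2 (A regular region mixes).** *Suppose a region is aligned and regular. Given $\mathcal F$, every monomial of degree at most $t$ in the entries of $V$ and their conjugates has expectation within $n^{-9m}$ of its Haar expectation.*

*Proof.* Let $\varphi$ be a real polynomial of a $t$-tuple of vectors in an $n'$-dimensional space. Call a direction $Y=(Y_1,\dots,Y_t)$ *horizontal* at a frame $X$ if every $Y_i$ is orthogonal to $\operatorname{span}X$. Let $\mathrm{Lip}(\varphi)$ be the largest derivative of $\varphi$ at a frame in a horizontal direction with $\|Y\|_F=1$.

For a regular worker, put $\psi(X)=\mathbb E_{\mu_j}\varphi(U_jX)$. If $Y$ is horizontal at $X$, then $U_jY$ is horizontal at $U_jX$. Let $(g_1,\dots,g_t)$ be the horizontal part of $\nabla\varphi(U_jX)$. It is a function of $U_jX$, and $\sum_i\|g_i\|^2\le\mathrm{Lip}(\varphi)^2$. By (4), the derivative of $\psi$ along $Y$ is

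$$\sum_i\operatorname{Re}\mathbb E\big\langle g_i,\ \mathbb E[U_jY_i\mid U_jX]\big\rangle\le\rho\sum_i\|Y_i\|\,(\mathbb E\|g_i\|^2)^{1/2}\le\rho\,\mathrm{Lip}(\varphi)\|Y\|_F .$$

So $\mathrm{Lip}(\psi)\le\rho\,\mathrm{Lip}(\varphi)$.

The real or imaginary part of the monomial equals $\varphi(VX_0)$, where $X_0$ is a frame of basis vectors and $\mathrm{Lip}(\varphi)\le t$. The $m^2$ factors of $V$ are independent. Applying the contraction once for each factor shows that $\chi(X)=\mathbb E\varphi(VX)$ satisfies

$$\mathrm{Lip}(\chi)\le t\rho^{m^2}\le tn^{-10m}.$$

Two frames $X,X'$ with orthogonal spans are joined by the horizontal path $X\cos\theta+X'\sin\theta$, of length $\pi\sqrt t/2$. Since $n'\ge3t$, any two frames are both orthogonal to a third. Thus $\chi$ varies by at most $\pi t^{3/2}n^{-10m}$ over all frames. Its average over a uniform frame is the Haar expectation. ∎

The next lemma controls the matrix that appears when a resolvent is updated. In scattering theory it is called the transition matrix.

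**Lemma A.3 (One answer).** *Let $V$ satisfy the conclusion of Lemma A.2. Let $Z$ be a fixed partial isometry of rank at most $k_0$, and let $\Phi$ be fixed with $\|\Phi\|\le1$. Let $\Delta=VZ$ or $\Delta=ZV$, and put*

$$\Xi=\sum_{i\ge0}z^{i+1}\Delta(\Phi\Delta)^i .$$

*Then, for every fixed matrix $H$,*

$$|\mathbb E\operatorname{tr}(H\Xi)|\le n^{-7}\|H\|_F,\qquad \mathbb E|\operatorname{tr}(H\Xi)|^2=O\big(\|H\|_F^2/n\big).$$

*Proof.* Taking adjoints exchanges the two cases, so let $\Delta=VZ$ and $\|H\|_F=1$. Put $\Gamma=Z^*Z\Phi\Delta$ and $\beta=\|\Gamma\|\le1$. Since $\Delta=\Delta Z^*Z$, we have $\Delta(\Phi\Delta)^i=\Delta\Gamma^i$. Consequently, for $i\ge1$,

$$\|\Delta(\Phi\Delta)^i\|\le\beta^i,\qquad \|(\Phi\Delta)^i\|,\ \|(\Delta\Phi)^i\|\le\beta^{i-1}. \tag{5}$$

Define $g_i=\operatorname{tr}(H\Delta(\Phi\Delta)^i)$ and $g=\sum_{i<m}z^{i+1}g_i$.

*Step 1: $V$ is exactly Haar.* The number $\beta$ is at most the norm of a compression of $V$ between two fixed subspaces of dimension at most $k_0$. Take $1/4$-nets of their unit spheres, each of size at most $9^{2k_0}$. That norm is at most twice the maximum of $|\langle u,Vv\rangle|$ over the nets. Also $\Pr(|\langle u,Vv\rangle|>a)=(1-a^2)^{n'-1}$. Therefore

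$$\Pr(\beta>\rho/2)\le9^{4k_0}e^{-\rho^2n/32}\le e^{-\rho^2n/50}\le n^{-100}. \tag{6}$$

Each $g_i$ has mean zero, because $V$ and $e^{\mathrm i\theta}V$ have the same law. The product rule and (5) bound the derivative of $g_i$, in any direction of unit Frobenius norm, by $(i+1)\beta^{\max(i-2,0)}$.

Haar measure on the unitary group of size $n'$ satisfies the Poincaré inequality $\operatorname{Var}f\le O(1/n')\,\mathbb E\|\nabla f\|_F^2$. This follows from its log-Sobolev inequality (Meckes, 2019, Chapter 5). Apply it to the real and imaginary parts of each $g_i$ and use (6):

$$(\mathbb E|g|^2)^{1/2}\le O(n^{-1/2})\sum_{i<m}(i+1)\big(4^{-\max(i-2,0)}+n^{-50}\big)=O(n^{-1/2}).$$

Equation (6) also gives $\mathbb E\operatorname{tr}(\Gamma^*\Gamma)^m\le n(\rho^{2m}+n^{-100})$.

*Step 2: the actual law of $V$.* The functions $g$, $|g|^2$ and $\operatorname{tr}(\Gamma^*\Gamma)^m$ are polynomials of degree at most $2m=t$ in the entries of $V$ and their conjugates. All fixed matrices in them have entries of modulus at most one. So the moduli of the coefficients of each polynomial sum to at most $m^2n^{4m}$.

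By Lemma A.2, their expectations differ from the Haar values by at most $m^2n^{-5m}\le n^{-100}$. Hence

$$|\mathbb Eg|\le n^{-100},\qquad \mathbb E|g|^2=O(1/n),\qquad \mathbb E\beta^{2m}\le2n^{-19}.$$

Finally, (5) gives $|\operatorname{tr}(H\Xi)-g|\le\sqrt n\,\beta^m/(1-z)\le2n^{3/2}\beta^m$. This remainder has $L^2$ norm at most $3n^{-8}$. ∎

**Measuring progress.** Between phases all workers are aligned, so $W=U_J\cdots U_1$ is known on $D_1$. Let $\widehat W$ equal $W$ on $D_1$ and zero on $D_1^\perp$. Define

$$P=I-\widehat W^*\widehat W,\qquad Q=I-\widehat W\widehat W^*,\qquad R=(I-z\widehat W)^{-1}.$$

Here $P$ and $Q$ project onto the unexposed domain and range, and $\|R\|\le1/(1-z)\le2K$. Direct multiplication gives

$$R+R^*-I=(1-z^2)R^*R+z^2R^*PR=(1-z^2)RR^*+z^2RQR^* . \tag{7}$$

Put $h=b^*(R+R^*-I)b$. Initially $R=I$ and $h=1$.

**Lemma A.4 (Slow progress).** *If $c$ is small enough, then with probability at least $0.9$ there is no abort and the final state satisfies*

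$$\tfrac12\le h\le\tfrac32,\qquad \|Rb\|^2+\|R^*b\|^2=O(\ell).$$

*Proof.* An abort requires $\lfloor k_0/(t+1)\rfloor$ earlier repairs. By Lemma A.1, it has probability $O(mC/(\rho^4n^2))=O(c)$.

Call a phase *active* if it contains a repair. Only active phases change $\widehat W$. Their number is at most $\min\{2r,N_{\rm rep}\}$, so it is at most $n$ and has expectation at most $2\ell$.

*The update.* Condition on the history just before the answer in an active phase. The answer replaces $\widehat W$ by $\widehat W+\Delta$, where $\Delta=Q\Delta P$. Let $V$ be the hidden block of the answering region. Let $Z$ be the speaking region's product on its newly exposed subspace, extended by zero. Then $Z$ is a public partial isometry of rank at most $k_0$. We have $\Delta=VZ$ if West spoke and $\Delta=ZV$ if East spoke.

The matrix $\Phi=PRQ$ is a contraction. To see this, let $v=Qv$ and $u=Rv$. Then $u=v+z\widehat Wu$ is an orthogonal sum, so

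$$\|Pu\|^2=\|u\|^2-\|\widehat Wu\|^2\le\|v\|^2 .$$

Lemma A.3 therefore applies. Its matrix satisfies $\Xi=Q\Xi P$ and $\Xi=z\Delta+z\Delta R\,\Xi$. These identities give $(R^{-1}-z\Delta)(R+R\,\Xi R)=I$, so the new resolvent is

$$R'=R+(RQ)\,\Xi\,(PR). \tag{8}$$

*Four increments.* Call a state *tame* if $|h-1|\le1/2$ and $|\operatorname{tr}R-n|\le n$. In a tame state, (7) and $z\ge1/2$ give

$$\|PRb\|^2,\ \|QR^*b\|^2\le6,\qquad \|PR\|_F^2,\ \|RQ\|_F^2\le12n,\qquad \|PR\|^2\le16K .$$

By (8), each quantity below changes by a linear function of $\Xi$. The table bounds the squared Hilbert–Schmidt norm of that linear map by a number $a$.

| Quantity $Y$ | Squared norm of the map | $a$ |
|---|---|---|
| $b^*Rb$ | $\lVert QR^*b\rVert^2\,\lVert PRb\rVert^2$ | $36$ |
| $\operatorname{tr}R$ | $\lVert PR^2Q\rVert_F^2$ | $192Kn$ |
| $Rb$ | $\lVert RQ\rVert_F^2\,\lVert PRb\rVert^2$ | $72n$ |
| $b^*R$ | $\lVert QR^*b\rVert^2\,\lVert PR\rVert_F^2$ | $72n$ |

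Apply Lemma A.3 to each coordinate. The increment of $Y$ has conditional mean of norm at most $n^{-7}\sqrt a$, and conditional second moment $O(a/n)$.

*Summing.* Freeze the four quantities at an abort or at the first state that is not tame. Whether a phase contributes is then determined before its answer. Split each increment into its conditional mean and a martingale difference. Martingale differences are orthogonal, so

$$\mathbb E\|Y_{\rm end}-Y_{\rm start}\|^2\le O(a/n)\cdot2\ell+2a\,(n\cdot n^{-7})^2=O(a\ell/n).$$

By the first two rows and Chebyshev's inequality, the final frozen state fails to be tame with probability $O(\ell/n+K\ell/n^2)$. This is $O(c)$, since $\ell\le cK\le cn$. By the last two rows and Markov's inequality, $\|Rb\|^2+\|R^*b\|^2=O(\ell)$ with probability at least $0.95$. If there is no abort and the frozen state is tame, it is the actual final state. ∎

*Proof of Theorem 3.2.* Work on the event of Lemma A.4, and put $p=PRb$. By (7),

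$$z^2\|p\|^2=h-(1-z^2)\|Rb\|^2\ge\tfrac12-O(\ell/K).$$

For small $c$ we thus have $1/4\le\|p\|^2\le6$. Applying (7) to $b$ also gives

$$z^2R^*p=Rb+R^*b-b-(1-z^2)R^*Rb .$$

Since $(1-z^2)\|R\|\le2$, it follows that $\|R^*p\|^2=O(\ell)$.

Let $u=\hat x_0$ be the first block of the output, and put $v=(I-z\widehat W)u-b$. Then $Pu=p+PRv$, so

$$\|p\|^2=\langle p,Pu\rangle-\langle R^*p,v\rangle .$$

The Cauchy–Schwarz inequality now yields

$$\|v\|^2+\|Pu\|^2=\Omega(1/\ell). \tag{9}$$

Next we pass from $\widehat W$ to $W$. Condition on the final history and on all of West's matrices. This fixes $u$ and $v$ and leaves East's law unchanged. Let $V$ be East's hidden block and $u'=U_{m^2}\cdots U_1Pu$. Then $\|u'\|=\|Pu\|$ and

$$(I-zW)u-b=v-zVu' .$$

Lemma A.2 gives $\mathbb E|\langle v,Vu'\rangle|^2\le3\|v\|^2\|u'\|^2/n$. So $|\langle v,Vu'\rangle|\le\|v\|\|u'\|/2$ except with probability $12/n$. In that case, by (9),

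$$\|(I-zW)u-b\|^2\ge\tfrac12\big(\|v\|^2+z^2\|Pu\|^2\big)=\Omega(1/\ell). \tag{10}$$

To relate this to $F$, put $e_j=\hat x_j-\zeta U_j\hat x_{j-1}-\mathbf 1_{\{j=J\}}b$. Since $(1-\zeta)^2=\lambda$, we have $\sum_j\|e_j\|^2\le2F(\hat x)$. Telescoping gives

$$(I-zW)u-b=\sum_{j=1}^J\zeta^{J-j}U_J\cdots U_{j+1}e_j .$$

The left side of (10) is therefore at most $2JF(\hat x)$, and $F(\hat x)=\Omega(1/(J\ell))$.

It remains to bound the minimum. Write $F(x)=\|(I-\mathcal U)x-\bar b\|^2+\lambda\|x\|^2$, where $\mathcal U$ is the block-cyclic unitary matrix formed by the $U_j$ and $\|\bar b\|=1$. Then

$$\min F=\lambda\,\bar b^*\big((I-\mathcal U)(I-\mathcal U)^*+\lambda I\big)^{-1}\bar b .$$

The matrices $\mathcal U$ and $e^{\mathrm i\theta}\mathcal U$ have the same law. Averaging over $\theta$ gives

$$\mathbb E\min F=\frac1{2\pi}\int_0^{2\pi}\frac{\lambda\,d\theta}{|1-e^{\mathrm i\theta}|^2+\lambda}=\frac{\lambda}{\sqrt{\lambda^2+4\lambda}}\le\frac1{2JK}.$$

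So $\min F\le10/(JK)$ with probability at least $0.95$. All the events hold together with probability at least $0.9-12/n-0.05\ge3/4$. On them, $F(\hat x)=\Omega(K/\ell)\min F$. Decreasing $c$ if necessary completes the proof. ∎

### A.2. Proofs of the remaining lower bounds

We use three observations.

First, a hard instance can be padded with zero columns and with workers that hold no data. We write $J'=2m^2$ for the number of workers used in (2).

Second, at least one round is always needed. Give worker 2 the single row $(\sqrt2,0,\dots,0)$ with a uniform label $\pm1$, and give the others nothing. Then $\min F=1/3$. Any output independent of the label has $F\ge1$ with probability at least $1/2$.

Third, let $K\ge4/c$. Under the bit budget of Theorem 3.2, $\ell<cK/2$ would give $F(\hat x)>2\min F$ with probability at least $3/4$. So every protocol that solves (2) satisfies

$$C>c\rho^4n^2/m\qquad\text{or}\qquad\min\{r,\ C/(\rho^2n)\}\ge cK/4 . \tag{11}$$

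When $K=n$, the second alternative implies the first.

Below, $L=\log_2d$. If $\rho=1/2$ and $n\le d/2$, then $m\le10L$ and $J'\le200L^2$.

*Proof of Corollary 3.2.1.* Take

$$\rho=\tfrac12,\qquad n=\Big\lfloor \frac d{400L^2}\Big\rfloor,\qquad K=\min\Big\{\frac{\sqrt\kappa}{600L^2},\ n\Big\}.$$

By (3) the instance is admissible, and $K\ge4/c$ for large $d$. The first alternative of (11) gives $C=\Omega(d^2/L^5)$, which exceeds $d^2/L^6$ for large $d$. If it fails, then $K<n$. The second alternative then gives $r=\Omega(\sqrt\kappa/L^2)$ and $C=\Omega(nK)=\Omega(d\sqrt\kappa/L^4)$. ∎

*Proof of Corollary 3.2.2.* Take $\rho=n^{-\eta/4}$, so that $m=\lceil40/\eta\rceil$. Take $n=\lfloor d/(2J')\rfloor$ and $K=\min\{\sqrt\kappa/(3J'),n\}$.

If $K<4/c$, then $\kappa$ is bounded in terms of $\eta$, and $r\ge1$ suffices. Otherwise (11) applies. Its first alternative reads $C>cn^{2-\eta}/m$, which is excluded for small $c_\eta$. Hence $K<n$ and $r\ge c\sqrt\kappa/(12J')$. ∎

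*Proof of the lower bound in Theorem 3.1.* Write $T_0=\tau(1+N)$, where

$$N=\min\Big\{\sqrt\kappa,\ \Big(\frac{S^2}{B\tau}\Big)^{1/5},\ \frac{d^2}{B\tau}\Big\}.$$

Since $B\tau\ge d$, we have $N\le d\le B\tau$. If $d$ is bounded or $N\le L^5$, the bound $T_{\rm opt}\ge\tau$ suffices. Otherwise take

$$\rho=\tfrac12,\qquad n=\big\lfloor\sqrt{NB\tau}/L^3\big\rfloor,\qquad K=N/L^4 .$$

For large $d$ we have $n\ge n_0$ and $4/c\le K\le n$. The instance is admissible by (3), because

$$2nJ'=O(d/L),\qquad 4J'^2K^2=O(\kappa/L^4),\qquad 4nJ'^3K^2=O\big(N^{5/2}\sqrt{B\tau}/L^5\big)=O(S/L^5).$$

By (11), either $C/B=\Omega(\tau N/L^7)$ or $r\tau=\Omega(\tau N/L^4)$. The worst-case time is at least each of $C/B$ and $r\tau$. ∎

### A.3. Proof of the upper bound in Theorem 3.1

**Lemma A.5.** *There is an absolute constant $c_1$ with the following property. Let either $s=0$ and $\nu=\kappa$, or $1\le s\le d$ and $\nu=1+c_1S/s\le\kappa$. Then Algorithm 1, with rounded messages, solves the problem in $r=O(\sqrt\nu\log\kappa)$ rounds using $O\big(J(s^2+rd)\log(Jd\kappa)\big)$ bits.*

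*Proof.* We first show that, with probability at least $0.9$,

$$\tfrac12(\nu I+AA^\top)\preceq M\preceq\tfrac32(\nu I+AA^\top). \tag{12}$$

For $s=0$ this holds because $M=\kappa I$. Otherwise let $\Psi=(\nu I+AA^\top)^{-1/2}A$ and $\Sigma=\Psi\Psi^\top$. Then $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le S/\nu\le s/c_1$.

The matrix $\widehat\Sigma=\Psi\Omega\Omega^\top\Psi^\top$ is the sample covariance of $s$ independent $N(0,\Sigma)$ vectors. For such a matrix, Koltchinskii & Lounici (2017) prove

$$\mathbb E\|\widehat\Sigma-\Sigma\|=O\Big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/s}+\operatorname{tr}\Sigma/s\Big).$$

For large $c_1$, Markov's inequality gives (12). Also $\|\Omega\|\le10\sqrt d$ with probability at least $0.99$. Assume both events.

*Convergence.* By (12), $I\preceq M\preceq3\kappa I$. The operator $M^{-1}(I+AA^\top)$ is self-adjoint in the $M$-inner product, with spectrum in $[2/(3\nu),2]$. By the Woodbury identity, the update is

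$$\alpha^{i+1}=\alpha^i+q^2(\alpha^i-\alpha^{i-1})-\tfrac{(1+q)^2}2M^{-1}\big((I+AA^\top)\alpha^i-y\big)+\varepsilon_i ,$$

where $\varepsilon_i$ is the effect of rounding. In each eigendirection, the error follows a second-order recurrence whose two characteristic roots have modulus $q$. Its impulse response after $i$ steps is therefore at most $(i+1)q^i$. Since $\|\alpha_\star\|\le1$,

$$\|\alpha^i-\alpha_\star\|\le\sqrt{3\kappa}\,\Big(2(i+1)q^i+i^2\max_{i'<i}\|\varepsilon_{i'}\|\Big). \tag{13}$$

*Rounding.* Round every transmitted number to a multiple of $\delta$. When $Jd\delta\le1/2$, the rounded $\nu I+G$ has an inverse of norm at most $2$. All other matrices in the update have norm polynomial in $d$ and $\kappa$. Hence

$$\|\varepsilon_i\|\le(Jd\kappa)^{O(1)}\,\delta\,(1+\|\alpha^i\|).$$

Take $k=O(\sqrt\nu\log\kappa)$ and $\delta=(Jd\kappa)^{-O(1)}$, with large enough constants. Induction on (13) keeps all iterates polynomially bounded, and the rounded output satisfies $\|\hat x-A^\top\alpha_\star\|\le1/\kappa$. Thus

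$$F(\hat x)-\min F\le1/\kappa\le y^\top(I+AA^\top)^{-1}y=\min F .$$

Each number takes $O(\log(Jd\kappa))$ bits. Outside the two events, numbers are clipped to the same range. ∎

We now bound the time of the three strategies, omitting a factor $O(J\log^2(Jd\kappa))$ and using $d/B\le\tau$.

**Iterate.** Lemma A.5 with $s=0$ takes time $\tau\sqrt\kappa$.

**Send the normal equations.** Each worker broadcasts $A_j^\top A_j$ and $A_j^\top y_j$ with $O(\log(Jd\kappa))$ bits per entry. Since $I+A^\top A\succeq I$, this determines the minimizer to within $1/\kappa$, which suffices as above. The time is $\tau+d^2/B$.

**Sketch.** For finite $S$, take $s=\lceil(B\tau\sqrt S)^{2/5}\rceil$. Then

$$s^2/B+\tau\sqrt{S/s}=O\big((\tau^4S^2/B)^{1/5}\big).$$

If $s\le d$ and $1+c_1S/s\le\kappa$, Lemma A.5 takes time $\tau+(\tau^4S^2/B)^{1/5}$. If $s>d$, sending the normal equations meets the same bound. If $1+c_1S/s>\kappa$, iterating meets it.

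The best of the three strategies therefore takes time $O\big(T_0\,J\log^2(Jd\kappa)\big)$. ∎
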